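# How far general modularities can go at bounded degree

Claude

*Autonomous unpublished manuscript*

**A modularity, in the general sense of Bickel and Chen, scores an assignment of vertices to classes through its table of class sizes and edge counts. We ask what this whole family can achieve when the expected degree $d$ is fixed. For the symmetric two-community block model, every $d>1$ and every $0<\eta<1/2$, we find an interval of signal strengths strictly above the Kesten–Stigum threshold with the following property: the tables attainable with two classes, each holding at least a fraction $\eta$ of the vertices, are to leading order those of an Erdős–Rényi graph. On this interval the communities can be partially recovered in polynomial time, yet every continuous modularity has asymptotically the same maximum over these assignments as on pure noise. The number of classes matters. At each point above the threshold we construct a modularity, with a sufficiently large finite number of classes, whose maximum separates the two models. Finally, for block models of fixed degree with positive connection probabilities, no modularity gives consistent plug-in estimates at more than a discrete set of parameters.**

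modularity | profile likelihood | Kesten–Stigum threshold | partition metric

Bickel and Chen (1) placed the Newman–Girvan modularity (2) and the profile likelihood of a block model in one family of criteria. They gave conditions under which a member of the family recovers the communities, and estimates the parameters efficiently, when the expected degree grows faster than $\log n$. They singled out bounded degree as the most important case and expected the profile likelihood to lose its optimality there. Their framework invites a broader question: could some other modularity do what the familiar ones cannot?

At bounded degree the benchmark for detection is the Kesten–Stigum threshold. For two symmetric communities, Decelle et al. (3) predicted that detection and partial recovery are possible above it and impossible below it. This was proved in refs. 4–6.

Modularities have been compared with this benchmark one at a time. Reichardt and Leone (7) studied minimum cuts by the cavity method. Nadakuditi and Newman (8) argued that spectral modularity maximization reaches the threshold in the limit of large degree. Dembo, Montanari and Sen (9) proved that, in the same limit, minimum bisection detects the communities within a factor of about $2.33$ of it. For recent work on the Newman–Girvan criterion in block models, see refs. 10 and 11. We know of no earlier impossibility result above the threshold that covers general modularities.

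The work closest to ours is that of Moitra, Perry and Wein (12). They showed that an adversary who deletes edges at certain vertices of degree two can move the recovery threshold. As they note for semidefinite programs, this does not prove that a given method fails in the unmodified model. We borrow their idea that a local modification can destroy a fixed share of the signal. Our task is to find one modification that preserves the maxima of all the modularities at once.

We first state this lower bound. We then show that it can be evaded with more classes, and turn to estimation. Proofs are in the *Appendix*.

## Random Graph Models and Their Tables

Give $n$ vertices independent uniform signs $c_i\in\{-1,1\}$. Given the signs, join pairs independently with probabilities

$$\mathbb P[A_{ij}=1\mid \mathbf c]=\frac dn(1+\theta c_ic_j),\qquad d>1,\quad |\theta|<1. \tag{1}$$

Both parameters are fixed as $n\to\infty$. Put $s=d\theta^2$. The Kesten–Stigum threshold is $s=1$. Let $A^0$ be an independent Erdős–Rényi graph, which is the case $\theta=0$. We write "whp" for "with probability tending to 1."

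For an assignment $\mathbf e\in\{1,\dots,K\}^n$, let $f_a(\mathbf e)$ be the fraction of vertices in class $a$, and let

$$O_{ab}(\mathbf e,A)=\sum_{i,j}A_{ij}I(e_i=a,e_j=b),\qquad L=\sum_{a,b}O_{ab}.$$

The *table* of $\mathbf e$ is $(O/n,\mathbf f)$. A *modularity* is a criterion

$$Q(\mathbf e,A)=F_n(O/n,\mathbf f).$$

For fixed $d$ this is the definition of ref. 1, with a different normalization. An example is the likelihood modularity

$$Q_{LM}=\tfrac12\sum_{a,b}n_{ab}\,\tau(O_{ab}/n_{ab}),\qquad \tau(x)=x\log x+(1-x)\log(1-x),$$

where $n_{ab}$ counts ordered pairs of distinct vertices from classes $a$ and $b$.

The maximum of a modularity depends on the graph only through its set of attainable tables. These sets, taken over all $K$, underlie the partition metric of Bollobás and Riordan (13).

## Two-Class Modularities Above the Threshold

Call a two-class assignment *$\eta$-balanced* if $f_1,f_2\ge\eta$. Let $\mathcal T_\eta(A)$ be the set of tables of such assignments.

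**Theorem 1.** *For every $d>1$ and $0<\eta<1/2$ there is $\varepsilon>0$ such that, if $1<d\theta^2<1+\varepsilon$, the Hausdorff distance between $\mathcal T_\eta(A)$ and $\mathcal T_\eta(A^0)$ tends to 0 in probability.*

Both signs of $\theta$ are covered, and the interval is chosen before the modularity.

**Corollary 1.** *(a) Under the conditions of Theorem 1, let the $F_n$ be uniformly equicontinuous on the $\eta$-balanced tables with $d/2\le L/n\le 2d$. Then, with maxima over $\eta$-balanced assignments,*

$$\max_{\mathbf e}Q(\mathbf e,A)-\max_{\mathbf e}Q(\mathbf e,A^0)\to0\quad\text{in probability.}$$

*The $F_n$ may depend on the true $d$ and $\theta$.*

*(b) For every $d>1$ there is $\varepsilon>0$ such that, if $1<d\theta^2<1+\varepsilon$, the maxima of $Q_{LM}/n$ over all two-class assignments on $A$ and on $A^0$ differ by $o_P(1)$.*

The proof uses two trees, each attached to the rest of the graph at two points. They transmit the signal with different strengths, so exchanging them at random loses information and brings the model below the threshold.

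For a *linear* function of the table, the exchange changes the optimum only by a constant, unless the function is close to one of two exceptions. These are the number of edges minus the number of vertices in one class or the other. Linear functions describe only the convex hull of the attainable tables. To control the set itself, we make the exchanges gradually and follow the attainable table nearest to a target, as in Blackwell's approachability argument (14). Near the two exceptions we prove that a balanced local optimum is almost globally optimal, so the convex hull suffices there.

## A Modularity with More Classes

Although the model has two communities, it can help to fit more. For real $t$ define the $K\times K$ matrix

$$\hat H_t(\mathbf e,A)=(t^2-1)\,\mathrm{diag}(\mathbf f)-t\,O/n+\mathrm{diag}(O\mathbf 1)/n.$$

Let $Q_t$ be minus its second smallest eigenvalue if $t>0$, and minus its smallest eigenvalue if $t<0$. This is a Lipschitz modularity, invariant under relabeling of the classes.

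**Theorem 2.** *If $d\theta^2>1$, there are $K$, $t$ and $b>0$, depending on $d$ and $\theta$, such that whp*

$$\max_{\mathbf e}Q_t(\mathbf e,A)\ge b\qquad\text{and}\qquad \max_{\mathbf e}Q_t(\mathbf e,A^0)\le0,$$

*where the maxima are over all $K$-class assignments.*

The matrix $\hat H_t$ is a compression of the Bethe Hessian of Saade, Krzakala and Zdeborová (15), whose negative eigenvalues are analyzed in refs. 16 and 17. The spectral idea is theirs. Theorem 2 adds that the evidence can be read from a table of bounded size.

## Plug-In Estimates

Now fix any $K\ge2$ and $d>0$. Consider block models with class probabilities $\pi_a>0$ and edge probabilities $dS_{ab}/n$, where $S$ is symmetric with positive entries and $\pi^TS\pi=1$. Put $W_{ab}=\pi_aS_{ab}\pi_b$.

Say that a $K$-class modularity *estimates* $(\pi,S)$ if $(\mathbf f,O/L)\to(\pi,W)$ in probability, up to relabeling and uniformly over its maximizers. These are the estimates whose efficiency at large degree is Corollary 1 of ref. 1.

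**Theorem 3.** *For arbitrary functions $F_n$, the set of parameters that the modularity estimates has no accumulation point in this parameter space.*

Classification likelihoods have long been known to be asymptotically biased in mixtures (18). Theorem 3 says that at bounded degree no choice of modularity removes the bias, even a discontinuous one. Any fixed ordering used to break ties between tables can be absorbed into $F_n$.

## Discussion

1. Theorem 1 concerns attainable scores to leading order. It does not address lower-order fluctuations or the labels of a particular maximizer. No theorem could say that all maximizers of all modularities are uninformative, since the true assignment maximizes a constant modularity.
2. The interval we obtain is very short. Its significance is that it is nonempty at every $d>1$ and common to all the criteria in Corollary 1(a).
3. For $s<1$ the two models are contiguous (4). Their sets of tables are concentrated, and so agree asymptotically for every $K$. With Theorem 2, this shows that the models separate in the partition metric at the Kesten–Stigum threshold. By Theorem 1, their $\eta$-balanced bipartitions separate only later.

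## Open Problems

1. Can $\varepsilon$ be chosen independently of $\eta$? The obstacle is the densest subgraph on a small fraction of the vertices.
2. Is there a corresponding interval for every fixed $K\ge3$? By Theorem 2, no single interval works for all $K$ when all assignments are allowed.

## Appendix

### Notation

We allow multigraphs, with a loop contributing 2 to the degree. For a vertex set $U$, let $e(U)$ count the edges inside $U$ and $\mathrm{cut}(U)$ the edges leaving it. Put $\mathrm{vol}(U)=2e(U)+\mathrm{cut}(U)$ and $w(U)=|U|+\mathrm{vol}(U)$. Define

$$Z(U)=\big(-\mathrm{cut}(U),\ |U|,\ \mathrm{vol}(U)-2|U|\big),$$

and let $\mathcal Z(G)$ be the set of these vectors in a graph $G$.

Given the number of edges, $Z(U)/n$ and the table of $(U,U^c)$ are affine functions of each other. All random graphs in the proof of Theorem 1 have $dn/2+o_P(n)$ edges, so we may work with $Z$. Changing one edge moves $Z(U)$ by $O(1)$, and

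$$|Z(U\triangle P)-Z(U)|\le 3w(P). \tag{2}$$

For a unit vector $\ell=(J,g,h)$, and $y$ the indicator of $U$,

$$\ell\cdot Z(U)=-J\sum_{\text{edges }ij}|y_i-y_j|+\sum_i\big(g+h(\deg i-2)\big)y_i. \tag{3}$$

We call the coefficient of $y_i$ in the last sum the *field* at $i$. The two exceptional directions are $\ell_\pm=(1,0,\pm1)/\sqrt2$, and

$$\ell_+\cdot Z(U)=\sqrt2\,\big(e(U)-|U|\big). \tag{4}$$

Replacing $U$ by $U^c$ and $\ell$ by $(J,-g,-h)$ changes Eq. 3 by a constant and exchanges $\ell_+$ with $\ell_-$. We call this *complementation*.

### Two Trees

The tree $\Gamma(a,b)$ has a center and two hubs. The center is joined to each hub by an *arm*, a path with $a$ interior vertices. The center also carries a pendant path with $b$ further vertices. Each hub carries $M$ ordinary leaves and one special leaf, called a *terminal*. All vertices other than the terminals are *inner*. Set

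$$\Gamma_1=\Gamma(M,6),\qquad \Gamma_2=\Gamma(M+2,2).$$

Both trees have $4M+9$ inner vertices and the same degree sequence. Their terminals are at distances $l_1=2M+4$ and $l_2=2M+8$.

Let $\mathrm{Val}_i(y,y')$ be the maximum of Eq. 3 on $\Gamma_i$ over 0–1 labels of the inner vertices, when the terminals have labels $y,y'$ and their fields are omitted.

**Lemma 1.** *For every $\gamma>0$ there is $M$ such that $\mathrm{Val}_2(y,y')-\mathrm{Val}_1(y,y')$ does not depend on $(y,y')$ whenever $\ell$ is at distance at least $\gamma$ from both $\ell_+$ and $\ell_-$.*

*Proof.* By complementation assume $g\ge0$. Take a small $\gamma'>0$ and $M>3/\gamma'$.

*Case 1: $J<0$.* Consider a path of at least two edges, with given end labels and interior degrees two. Up to a term depending only on the end labels, its score is a sum over edges. An edge scores $|J|+g/2$ if it is cut, $g$ if both ends are 1, and 0 otherwise.

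If $g\ge2|J|$, it is optimal to label the interior 1. If $g<2|J|$, it is optimal to alternate, using one edge with both ends 1 when parity requires it. In either case two extra edges add a constant, independent of the length and the end labels. Passing from $\Gamma_1$ to $\Gamma_2$ adds two edges to each arm and removes four from the pendant path. Hence $\mathrm{Val}_1=\mathrm{Val}_2$.

*Case 2: $|h|+6g\le J$.* Consider the pendant path or an ordinary leaf of a hub. If it does not agree throughout with the vertex that carries it, making it agree gains at least $J-6g-|h|\ge0$. Merge each of them with that vertex.

Each remaining inner vertex now has field $g$ times the number of vertices it represents, and these vertices form a path between the terminals. If one of them is labeled 1, labeling all of them 1 does not increase the cut. So a constant inner labeling is optimal, and its score is the same in both trees.

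*Case 3: $J\ge0$ and $g\ge\gamma'$.* Whatever the other labels, it is optimal to label the interior of an arm 1. If it already contains a 1, doing so does not increase the cut. Otherwise the gain is at least $Mg-2J>0$. The fixed arms separate the terminals from the part where the trees differ.

*Case 4: $J\ge0$ and $|h|\ge J+\gamma'$.* Maximizing over an ordinary leaf changes the field at its hub by at most $J$. The resulting field at a hub has the sign of $h$ and modulus at least $M(|h|-J)-g>2\ge 2J$. Thus the labels of the hubs are forced, and again they separate the terminals from the part where the trees differ.

Every remaining $\ell$ has $J\ge0$, $g<\gamma'$ and $\big||h|-J\big|<6\gamma'$. For small $\gamma'$ it is within $\gamma$ of $\ell_+$ or $\ell_-$. ∎

### Redrawing the Trees

Fix $0<\delta<1/d$. Split the vertices into $V_0$ and $V_1$, with $|V_1|=\delta n+O(1)$ and $N=|V_0|$ even. Build a forest, the *skeleton*, as follows.

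1. Join pairs in $V_1$ independently with probability $d/n$, and erase the edges of every component that has a cycle.
2. Give each vertex of $V_1$ an independent Poisson$(dN/n)$ number of new leaves, called terminals.
3. Add a Poisson$(dN^2/2n)$ number of isolated edges, both ends of which are terminals.

The components of the skeleton are *pieces*. Independently on each piece, draw signs $\chi$ by giving one vertex a uniform sign and making the sign products on the edges independent with mean $\theta$. Draw signs $\sigma$ on $V_0$ uniformly, subject to summing to zero. Identify each terminal $x$ with an independent uniform vertex of $V_0$ of sign $\chi_x$. Call the resulting multigraph $G_0$.

**Lemma 2.** *$G_0$ and $A$ can be coupled to differ, after a permutation of the vertices, in $o_P(n)$ edges.*

*Proof.* In both models, consider the components within $V_1$ isomorphic to a given signed tree. Their number divided by $n$ has the same limit in probability. Since $\delta d<1$, trees of bounded size account for all but an arbitrarily small proportion of the vertices and edges there. The signed graphs on $V_1$ can therefore be matched outside $o_P(n)$ vertices and edges. The signs on $V_0$ can be matched outside $O_P(\sqrt n)$ vertices.

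Given all signs, the pairs with an end in $V_0$ carry independent Poisson numbers of edges in $G_0$, with the means in Eq. 1. There are also $O_P(1)$ loops. Coupling Poisson with Bernoulli variables costs $O_P(1)$ edges, and the unmatched vertices cost $o_P(n)$. ∎

A *slot* is a piece isomorphic to $\Gamma_1$ or $\Gamma_2$, with terminals corresponding to terminals. There are $(\kappa+o_P(1))n$ slots, where $\kappa=\kappa(d,\delta,M)>0$. Let $\mathcal B$ record the other pieces and the inner vertex sets of the slots.

All copies of either tree on a given inner vertex set have the same probability. So, given $\mathcal B$, the slots are independent and uniform over these copies. Each has type $i$ with a probability $p_i>0$ that depends only on $M$.

To *redraw* a slot is to replace it by a fresh uniform copy on the same inner vertices, attached to the same vertices of $V_0$. Give the slots independent uniform marks in $(0,1)$. Let $G_u$ result from redrawing those with mark at most $u$.

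**Lemma 3.** *There is $\varepsilon_1=\varepsilon_1(d,\delta,M)>0$ such that, for $|s-1|<\varepsilon_1$, the Hausdorff distance between $\mathcal Z(G_1)$ and $\mathcal Z(A^0)$ is $o_P(n)$.*

*Proof.* We use a second moment argument in the manner of ref. 4. Order the two terminals of each slot at random, and let $X$ list the positions in $V_0$ of all terminals. Up to isomorphism, $G_1$ is a function of $\mathcal B$, the fresh copies and $X$. Given $\mathcal B$, the list $X$ is independent of the fresh copies. Its density with respect to independent uniform positions is

$$\Lambda=\mathbb E_{\sigma,\chi}\prod_x\big(1+\chi_x\sigma(X_x)\big).$$

Here the two terminal signs of a slot have correlation $p_1\theta^{l_1}+p_2\theta^{l_2}$.

Write $\mathbb E_0$ for expectation over uniform positions. Let $\sigma'$ be an independent copy of $\sigma$, and put $\rho=N^{-1}\sum_i\sigma_i\sigma'_i$. Since both sign vectors sum to zero,

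$$\mathbb E_0\Lambda^2=\mathbb E_\rho\prod_{\text{pieces}}\ \sum_I\rho^{|I|}\Big(\mathbb E\prod_{x\in I}\chi_x\Big)^2,$$

where $I$ runs over sets of terminals of the piece. Odd sets contribute zero. An even set in a tree can be split into pairs joined by edge-disjoint paths, and its expectation is then the product of the pair correlations. Each sum is therefore at most $\prod_{\{x,x'\}}\big(1+\rho^2(\mathbb E\chi_x\chi_{x'})^2\big)$. This also holds for a slot, which has only one pair. Thus

$$\mathbb E_0\Lambda^2\le\mathbb E e^{B\rho^2},\qquad B=\sum_{\text{pieces}}\sum_{\{x,x'\}}(\mathbb E\chi_x\chi_{x'})^2.$$

The skeleton has $\big(d^j\delta^{j-1}(1-\delta)^2+o_P(1)\big)n$ ordered pairs of terminals at distance $j\ge1$, and the expected counts decay geometrically in $j$. Averaging the correlation of a slot over its two types lowers its mean square by $p_1p_2(\theta^{l_1}-\theta^{l_2})^2$. Consequently, in probability,

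$$\frac{2B}{N}\to\frac{(1-\delta)s}{1-\delta s}-\frac{2\kappa p_1p_2(\theta^{l_1}-\theta^{l_2})^2}{1-\delta}. \tag{5}$$

At $s=1$ the first term is 1 and the subtracted term is positive. Choose $\varepsilon_1$ so that the limit stays below 1.

Independent uniform signs sum to zero with probability at least $1/(N+1)$, and their sum is sub-Gaussian. Hence, whp,

$$\mathbb E_0\Lambda^2\le(N+1)^2(1-2B/N)^{-1/2}=O(n^2).$$

Fix $z\in\mathbb R^3$, and condition on $\mathcal B$ and the fresh copies. Moving one terminal changes $\mathrm{dist}(nz,\mathcal Z)$ by $O(1)$. Under uniform positions, the bounded differences inequality gives exponentially small probability to a deviation of $\zeta n$ from the mean, for each $\zeta>0$. By Cauchy–Schwarz the same event has exponentially small probability under $\Lambda$.

Uniform positions give exactly the construction of $G_0$ with $\theta=0$, to which Lemma 2 applies. Also $\mathrm{dist}(nz,\mathcal Z(A^0))$ has variance $O(n)$, by the Efron–Stein inequality. So the distances from $nz$ to $\mathcal Z(G_1)$ and to $\mathcal Z(A^0)$ differ by $o_P(n)$. Whp both sets lie in a ball of radius $O(n)$, and finite nets of values of $z$ finish the proof. ∎

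### The Exceptional Directions

We use the stability theorem of Bollobás, Janson and Riordan (ref. 19, Theorem 3.9), in the following special case. Let $p>0$ solve $1-p=e^{-dp}$. For fixed $d,\theta$ and $a'>0$ there is $b>0$ such that, whp, every graph obtained from $A$ by changing at most $bn$ edges has a largest component of size within $a'n$ of $pn$.

Redrawing preserves the degree sequence, and it preserves the vertex set and edge count of every component. Poisson tail bounds and Chebyshev's inequality show that whp the degrees in $G_u$ are at most $\log n$ and $\sum_i(1+\deg i)^2\le C^2n$, where $C=C(d)$. In particular,

$$w(P)\le C\sqrt{n|P|}\quad\text{for all }P. \tag{6}$$

The local limit of $A$ is the Poisson$(d)$ Galton–Watson tree. With Lemma 2 and stability, this shows that $G_u$ has a component $\mathcal C$ of size $(p+o_P(1))n$, and that all but an arbitrarily small proportion of the other vertices lie in tree components of bounded size. Counting the edges outside $\mathcal C$ gives

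$$e(\mathcal C)-|\mathcal C|=(\xi+o_P(1))n,\qquad \xi=p\big(d(2-p)/2-1\big)>0.$$

Let $\mathrm{opt}_u(\ell)$ be the maximum of $\ell\cdot Z(U)$ over all vertex sets $U$ of $G_u$.

**Lemma 4.** *For fixed $u$, we have $\mathrm{opt}_u(\ell)-\mathrm{opt}_0(\ell)=o_P(n)$, uniformly over unit vectors $\ell$ with $J\ge0$.*

*Proof.* Classify the terminals by the shape of their piece in $G_u$ and their place in it. The limiting frequency of each kind does not depend on $u$. Signs on different pieces are independent and symmetric, so asymptotically half the terminals of each kind have each sign.

A vertex of $V_0$ thus receives asymptotically independent Poisson numbers of terminals of the various kinds, with means that depend neither on its sign nor on $u$. In an exploration to bounded depth, the other terminals of these pieces land whp on new vertices. The same holds for two explorations jointly. So the empirical law of the unsigned neighborhoods of any fixed radius converges in probability to a limit independent of $u$.

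For $J\ge0$, the right side of Eq. 3 is concave on $[0,1]^n$. Its value at $y$ is the average of its values on the level sets of $y$, so its maximum is $\mathrm{opt}_u(\ell)$. Run $R$ steps of projected supergradient ascent from $y=0$, with step size $R^{-1/2}$ and the convention $\mathrm{sign}(0)=0$. The supergradients have squared norm $O(n)$. Telescoping the squared distances to a maximizer shows that the average score of the iterates is within $O(n/\sqrt R)$ of the maximum.

That average is a sum over vertices of functions of their neighborhoods of radius $R+2$, each bounded by a constant times $1+\deg i$. After division by $n$ it has a limit independent of $u$. Let $R\to\infty$. Uniformity follows because whp $\mathrm{opt}_u/n$ is $3C$-Lipschitz in $\ell$. ∎

**Lemma 5.** *For $\beta>0$ there are $\alpha,\varepsilon_0>0$, depending only on $d$ and $\beta$, with the following property. Let $\delta\le\beta/2$ and $|s-1|<\varepsilon_0$, and fix $M$, $u$ and $\zeta>0$. Then whp every connected set $D$ in $G_u$ with $|D|\ge\zeta n$ and $|\mathcal C\setminus D|\ge\beta n$ satisfies $\mathrm{cut}(D)\ge\alpha\, w(D)$.*

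*Proof.* We first bound $\mathrm{cut}(D)/|D|$ from below in $G_0$, assuming only $|\mathcal C\setminus D|\ge\beta n/2$.

*Small sets.* Call a set of $j\le an$ vertices *bad* if it is connected in $A$ and at most $a_0j$ edges leave it. A given spanning tree on the set is present with probability $(d/n)^{j-1}$. Given the signs and edges inside the set, each outside vertex independently has a neighbor in it with probability at least $(dj/n)(1-2da)$. By Cayley's formula and a Chernoff bound, the expected number of bad sets of size $j$ is at most

$$n\big(de^{1-d+\omega}\big)^j,$$

where $\omega\to0$ as $a,a_0\to0$. Since $de^{1-d}<1$, we can fix $a,a_0$ so that this decays geometrically. For any $k_n\to\infty$, the bad sets of size at least $k_n$ then cover $o_P(n)$ vertices.

By Lemma 2, a connected set $D$ of $G_0$ splits into $o_P(n)$ components in $A$, uniformly in $D$. Suppose $\zeta n\le|D|\le an$, and let $k_n$ grow slowly. All but $o_P(n)$ vertices of $D$ lie in components that are not bad. Hence whp $\mathrm{cut}(D)\ge a_0|D|/2$ in $G_0$ for all such $D$.

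*Large sets.* Take $a'<\min(a,\beta/2,p)$, and let $b$ be given by the stability theorem at both values $\theta_0=\pm d^{-1/2}$. The models at $\theta$ and $\theta_0$ can be coupled to differ whp in at most $d|\theta-\theta_0|n$ edges. Choose $\varepsilon_0$ so that this is at most $bn/4$ for the nearer $\theta_0$.

Suppose $|D|>an$ and $\mathrm{cut}(D)\le bn/2$. Then $D\subset\mathcal C$. Delete the edges leaving $D$. By stability, some remaining component contains all but $(a'+o(1))n$ vertices of $\mathcal C$. It cannot be $D$, which misses $\beta n/2$ of them. It cannot be disjoint from $D$, since $|D|>an$. Hence $\mathrm{cut}(D)>bn/2$.

*Transfer to $G_u$.* Enlarge $D$ to $D'$ by adding all inner vertices of each slot whose inner vertices meet $D$. Then $D'$ is connected in $G_0$, and $|\mathcal C\setminus D'|\ge\beta n/2-O(1)$, which suffices above. A partly covered slot contains an edge leaving $D$ in $G_u$ and contributes at most two edges leaving $D'$. Therefore $\mathrm{cut}_{G_0}(D')\le2\,\mathrm{cut}_{G_u}(D)$, and $\mathrm{cut}_{G_u}(D)/|D|$ is bounded below.

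Finally, the probability that some $j$-set spans at least $C'j$ edges of $A$ is at most $(en/j)^j\big(edj/(C'n)\big)^{C'j}$. For large $C'=C'(d)$ these bounds sum to $o(1)$. Slots contribute at most two edges per inner vertex of $D$, so $e(D)\le(C'+2)|D|+o_P(n)$ in $G_u$. Since $w(D)=|D|+2e(D)+\mathrm{cut}(D)$, the lemma follows. ∎

Call $U$ *$(\ell,r)$-stable* if

$$\ell\cdot\big(Z(U\triangle P)-Z(U)\big)\le 5r\,w(P)^2/n\quad\text{for all }P. \tag{7}$$

**Lemma 6.** *There are $\delta,\gamma,\varepsilon_0>0$, depending only on $d$ and $\eta$, with the following property. Let $|s-1|<\varepsilon_0$, and fix $M$, $u$ and $r$. Then*

$$\ell\cdot Z(U)\ge\mathrm{opt}_u(\ell)-o_P(n),$$

*uniformly over unit $\ell$ within $\gamma$ of $\ell_+$ or $\ell_-$, and over $(\ell,r)$-stable sets $U$ in $G_u$ with $\eta n/2\le|U|\le(1-\eta/2)n$.*

*Proof.* By complementation assume that $\ell$ is near $\ell_+$. Put $2\beta=\min\{\eta/2,(\xi/(3C))^2\}$ and $\delta=\min\{\beta/2,1/(2d)\}$. Take $\alpha,\varepsilon_0$ from Lemma 5. Choose $k$ so that whp at most $\beta n$ vertices lie neither in $\mathcal C$ nor in a tree component of size at most $k$. Set

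$$\gamma=\min\{1/(30k),\ \alpha/3,\ \xi/(10C)\}.$$

None of these constants depends on $M$, and $J>0$ for all $\ell$ under consideration.

*We claim that, for every fixed $\zeta>0$, whp each stable set $U$ with $|U|\ge2\beta n$ has a complement whose components all have fewer than $\zeta n$ vertices.*

Suppose first that $U$ meets a tree component of size at most $k$ in a nonempty set $P$. By Eqs. 2 and 4, removing $P$ gains at least $\sqrt2-9\gamma k>1$. This contradicts Eq. 7 for large $n$. Hence $|U\cap\mathcal C|\ge\beta n$.

Now let $D$ be a component of $U^c$ with $|D|\ge\zeta n$. Lemma 5 applies to $D$, and every edge leaving $D$ ends in $U$. As degrees are at most $\log n$, a spanning tree of $D$ can be divided into subtrees with between $n^{1/5}$ and $n^{1/4}$ vertices. One of them, $P$, sends at least $\alpha w(P)$ edges to $U$. Adding $P$ to $U$ gains at least

$$\sqrt2\,\big(\alpha w(P)-1\big)-3\gamma w(P),$$

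which tends to infinity, whereas $w(P)^2/n\to0$. This contradicts Eq. 7 and proves the claim.

Write $\Psi(U)=\ell\cdot Z(U)$, and let $U^*$ maximize $\Psi$. Then $U^*$ is stable. Moreover, whp,

$$3C\sqrt{n|U^*|}\ge\Psi(U^*)\ge\Psi(\mathcal C)\ge\xi n,$$

so $|U^*|\ge2\beta n$. The claim thus applies to both $U$ and $U^*$.

It follows that $U^*\setminus U$ and $U\setminus U^*$ each induce a graph with components smaller than $\zeta n$. Within either graph, the gains from switching different components add. By Eqs. 6 and 7,

$$\Psi(U\cup U^*)-\Psi(U)\le5rC^2\sqrt\zeta\,n,\qquad \Psi(U\cap U^*)-\Psi(U)\le5rC^2\sqrt\zeta\,n.$$

The cut function is submodular and $J>0$, so

$$\Psi(U)+\Psi(U^*)\le\Psi(U\cup U^*)+\Psi(U\cap U^*).$$

Hence $\Psi(U^*)-\Psi(U)\le10rC^2\sqrt\zeta\,n$. Since $\zeta$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 1

Take $\delta,\gamma,\varepsilon_0$ from Lemma 6, then $M$ from Lemma 1, then $\varepsilon_1$ from Lemma 3. Put $\varepsilon=\min(\varepsilon_0,\varepsilon_1)$.

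Fix a large integer $r$ and consider $G_{i/r}$ for $0\le i\le r$. At each step $(\kappa/r+o_P(1))n$ slots are redrawn. The number changing from type 1 to type 2 and the number changing from type 2 to type 1 differ by $o_P(n)$. Whp, redrawing these slots and relabeling their inner vertices arbitrarily moves $Z$ by at most $C_1n/r$, where $C_1$ does not depend on $r$. Put $C_2=(C_1+1)^2$, and assume $C_2/r\le\eta^2/4$.

Let $z\in\mathcal Z(G_0)$ come from an $\eta$-balanced assignment, and put $\varphi_i=\mathrm{dist}(z,\mathcal Z(G_{i/r}))$. We show by induction that whp, simultaneously for all such $z$,

$$\varphi_i^2\le C_2\,i\,n^2/r^2. \tag{8}$$

We have $\varphi_0=0$. If $\varphi_i\le n/r$, then $\varphi_{i+1}\le(C_1+1)n/r$, as required.

Otherwise let $Z(U)$ be a point of $\mathcal Z(G_{i/r})$ nearest to $z$, and put $\ell=(z-Z(U))/\varphi_i$. By Eq. 8, $\eta n/2\le|U|\le(1-\eta/2)n$. Any attainable displacement $\Delta$ from $Z(U)$ satisfies $|\varphi_i\ell-\Delta|\ge\varphi_i$, that is,

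$$\ell\cdot\Delta\le|\Delta|^2/(2\varphi_i).$$

With Eq. 2 and $\varphi_i>n/r$, this shows that $U$ is $(\ell,r)$-stable.

If $\ell$ were within $\gamma$ of $\ell_+$ or $\ell_-$, Lemmas 6 and 4 would give

$$\varphi_i=\ell\cdot z-\ell\cdot Z(U)\le\mathrm{opt}_0(\ell)-\mathrm{opt}_{i/r}(\ell)+o_P(n)=o_P(n),$$

contrary to $\varphi_i>n/r$. So Lemma 1 applies.

Pass to $G_{(i+1)/r}$. Label the inner vertices of the newly redrawn slots optimally for $\ell$, and keep all other labels. Let $\Delta$ be the resulting change in $Z$. The constants of Lemma 1 are bounded uniformly in $\ell$, and they cancel between opposite changes of type. Hence $\ell\cdot\Delta\ge-o_P(n)$, and

$$\varphi_{i+1}^2\le|\varphi_i\ell-\Delta|^2\le\varphi_i^2+C_1^2n^2/r^2+o_P(n^2).$$

This proves Eq. 8, so $\mathrm{dist}(z,\mathcal Z(G_1))\le n\sqrt{C_2/r}$.

The same argument runs backward, from an $\eta$-balanced point of $\mathcal Z(G_1)$ to $\mathcal Z(G_0)$. Since $r$ is arbitrary, each $\eta$-balanced point of either set is within $o_P(n)$ of the other set. An assignment that misses $\eta$-balance by $o_P(n)$ vertices can be corrected at a cost of $o_P(n)$ in $Z$, by Eqs. 2 and 6. Lemmas 2 and 3 now give the theorem. ∎

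### Proof of Corollary 1

Part (a) is immediate. For part (b), write $o_{ab}=O_{ab}/n$ and

$$\Phi=\tfrac12\sum_{a,b}o_{ab}\log\frac{o_{ab}}{f_af_b}.$$

Since $0\le\tau(x)-(x\log x-x)\le x^2$, on $\eta$-balanced assignments we have, uniformly,

$$Q_{LM}/n=\Phi-\frac{L}{2n}(1+\log n)+o_P(1). \tag{9}$$

If one class has fraction $f<\eta$, its volume is $O(\sqrt f\,n)$, as in Eq. 6. Eq. 9 then holds with an additional error $O(\sqrt\eta)$, and

$$\Phi\le\tfrac12d\log d+O\big(\sqrt\eta\log(1/\eta)\big)+o_P(1).$$

On the other hand, making the isolated vertices one class gives $\Phi\to\frac12d\log d-d\log(1-e^{-d})$. So for a small $\eta=\eta(d)$, whp the maximizers on both graphs are $\eta$-balanced.

The function $\Phi$ is continuous on $\eta$-balanced tables, so part (a) applies to it. Finally, $L/n=d+O_P(n^{-1/2})$ in both models, so the second terms in Eq. 9 differ by $o_P(1)$. ∎

### Proof of Theorem 2

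Let $H_t=(t^2-1)I-tA+\mathrm{diag}(\deg)$. Then $\hat H_t=n^{-1}E^TH_tE$, where $E$ is the $n\times K$ membership matrix. In particular, $\hat H_t$ has no more negative eigenvalues than $H_t$.

*The null model.* The Ihara–Bass formula (20) says that the characteristic polynomial of the non-backtracking matrix is $(t^2-1)^{L/2-n}\det H_t$. For $A^0$, whp this matrix has one eigenvalue $d+o(1)$, and all others have modulus at most $\sqrt d+o(1)$ (21).

The matrix $H_t$ is positive definite for large $|t|$. If it has $j$ negative eigenvalues at some $t$, its determinant therefore has at least $j$ real zeros beyond $t$, counted with multiplicity. So whp $H_t$ has at most one negative eigenvalue for fixed $t>\sqrt d$, and none for fixed $t<-\sqrt d$. In both cases $Q_t\le0$ for all assignments.

*The block model.* The signed graph converges locally to the Poisson$(d)$ tree with sign correlation $\theta$ along edges. On that tree put $t_0=d\theta$ and

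$$x_i^{(k)}=t_0^{-k}\sum_{j:\ \mathrm{dist}(i,j)=k}c_j.$$

At the root this is the Kesten–Stigum martingale (22). Its second moments satisfy $v_k=1+v_{k-1}/s$. It therefore converges in mean square to a limit $x_i$ with second moment $v=s/(s-1)$.

Deleting a typical edge $ij$ leaves two such trees, independent given their root signs. Their limits $Y,Y'$ satisfy $\mathbb EY^2=v$ and $\mathbb EYY'=\theta$. Also $x_i=Y+Y'/t_0$ and $x_j=Y'+Y/t_0$. The quadratic form of $H_t$ at $x$, per vertex, is thus

$$\begin{aligned}q(t)&=(t^2-1)v-td\,\mathbb E\big[(Y+Y'/t_0)(Y'+Y/t_0)\big]+d\,\mathbb E(Y+Y'/t_0)^2\\&=vt^2-\Big(t_0+\frac{1+2dv}{t_0}\Big)t+dv+1.\end{aligned}$$

One root of $q$ is $t_0$. The product of the roots is $d+1-1/s$, which is less than $t_0^2=ds$ by $(s-1)(d-1/s)>0$. We can therefore fix $t$, of the sign of $\theta$, with $\sqrt d<|t|<|t_0|$ and $q(t)<0$.

The form is continuous in the norm $\big(\mathbb E(1+\deg)x^2\big)^{1/2}$, and the edge representation shows that $x^{(k)}\to x$ in this norm. So the form remains negative at $\tilde x=\psi(x^{(k)})$, for some large $k$ and some odd function $\psi$ with finitely many values.

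Define $\tilde x$ on $A$ by the same formula, and use the $K$ values of $\psi$ as classes. By local convergence, $n^{-1}\tilde x^TH_t\tilde x$ has a negative limit in probability. This proves the theorem for $\theta<0$.

For $\theta>0$ the off-diagonal entries of $H_t$ are nonpositive, so $|\tilde x|^TH_t|\tilde x|\le\tilde x^TH_t\tilde x$. Sign symmetry gives $n^{-1}\tilde x^TH_t|\tilde x|\to0$. Both vectors are constant on classes, with values that do not depend on $n$. Thus whp $\hat H_t$ has two eigenvalues below some fixed $-b<0$. ∎

### Proof of Theorem 3

Suppose the estimated parameters accumulate at a point of the parameter space. For parameters near that point, whp the true assignment has at least $bn$ isolated vertices of each class and at least $bn$ isolated edges of each type, for a fixed $b>0$.

Consequently there is $b'>0$ with the following property. Whp, every table within $b'$ of the true table is attained *exactly*, provided that it is the table of some graph with the same $n$ and $L$. Indeed, relabel isolated edges to correct $O$, and then relabel isolated vertices to correct $\mathbf f$.

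Choose two estimated parameters near the accumulation point, not related by relabeling, whose limiting tables are within $b'/2$ of each other. Let $A$ and $A'$ be drawn from them.

Given the true classes, each edge count is within $o(1)$ in total variation of a Poisson variable with mean $dn/2+O_P(\sqrt n)$. Each of the resulting Poisson mixtures gives mass of order at least $n^{-1/2}$ to every integer within $\sqrt n$ of $dn/2$. Hence the graphs can be coupled to have equal $L$ with probability bounded away from zero.

Let $T$ and $T'$ be maximizing tables for $A$ and $A'$. Up to relabeling, each converges to its own limiting table, and the sets of attainable tables are closed under relabeling. So, with probability bounded away from zero, $T'$ is attainable in $A$ and $T$ is attainable in $A'$. On this event $F_n(T)\ge F_n(T')\ge F_n(T)$. Thus $T'$ is also a maximizing table for $A$, although it converges to the other parameter. This is a contradiction. ∎
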